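# Shape and Speed Projections around a Forbidden Region: An Exact Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape that moves with a normal speed $F$ can be kept out of a compact forbidden region $B$ either by cutting off the speed or by removing $B$ after the step. Kraft showed that the two results are at Hausdorff distance $o(t)$ after time $t$ if $B$ has a $C^1$ boundary and $F$ is Lipschitz continuous, non-negative and strictly positive on $B$. We characterise all compact sets $B$ for which this conclusion holds for every bounded open feasible initial shape and every bounded continuous speed, without any sign condition. For convex bodies, it holds in the plane exactly if there is no acute corner, and in higher dimensions exactly if the boundary is $C^1$. For Lipschitz speeds and short steps, we also bound the distance explicitly for arbitrary compact $B$. The bound is $O(t^{1+2\alpha})$ for $C^{1,\alpha}$ boundaries. This exponent, as well as the leading constant for a ball, is optimal in the worst case over initial shapes and speeds.

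**Mathematics Subject Classification.** 49Q10, 35F21, 65K10.

**Keywords and phrases:** Shape Optimisation, Geometric Constraints, Shape Projection, Speed Method, Inner Distance

## Introduction

Descent methods for shape optimisation often have to respect a *forbidden region* $B\subset\mathbb R^n$. If a step consists of moving the boundary of $\Omega_0$ with a scalar speed $F$ for a time $t$, two simple strategies are available. One may compute the free evolution $\Omega_t$ and pass to $\pi(\Omega_t)=\Omega_t\setminus B$. One may also set positive speeds to zero on $B$ beforehand, which gives a shape $\Omega_t^p$. The second front has to travel around $B$ and therefore lags behind. We study the size of this lag,
$$\Delta(t)=d_H\big(\Omega_t^p,\pi(\Omega_t)\big).$$

The question was raised by Kraft [5]. Theorem 4.4 there gives $\Delta(t)=o(t)$ if $B$ is the closure of a bounded $C^1$-domain, $F\ge0$ is Lipschitz continuous and $\inf_BF>0$. Kraft conjectures that the last assumption is superfluous, and points out that a sharp corner can produce a lag proportional to $t$. We know of no later improvement of this theorem. We prove the conjecture as a special case of the following results, in which $B$ is compact, $n\geq2$, and initial shapes are bounded, open and disjoint from $B$.

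- Theorem 2.5 gives a *necessary and sufficient* condition on $B$ for $\Delta(t)=o(t)$ to hold for each initial shape and each bounded continuous $F$. The speed may vanish and change sign.
- Theorem 3.2 is quantitative and needs no regularity of $B$. If $F\le M$ has Lipschitz constant $L$ and $Lt\le 1/10$, then
$$\sqrt{\Delta(t)}\le e^{11Lt}\Big(\sqrt{\mathcal E(Mt)}+L\sqrt{Mt^3/24}\Big).$$
Here, $\mathcal E(r)$ is the largest detour that $B$ forces between points at distance less than $r$. If $B$ has interior points and $\mathcal E(r)=o(r)$, the worst case of $\Delta(t)$ over $\Omega_0$ and such $F$ has the exact order $\mathcal E(Mt)$. For a ball of radius $R$, it is asymptotic to $M(M/R+L)^2t^3/24$.
- Corners behave differently in the plane than in space. A square satisfies $\Delta(t)=o(t)$ for all fixed data, although not uniformly. A triangle does not, and neither does a cube.

Detours have been studied for their own sake. Cubic bounds for sets of positive reach go back to Lytchak [6], with the sharp form due to Boissonnat, Lieutier and Wintraecken [3]. Related estimates in the Hölder setting appear in [7]. We do not claim novelty for the bounds on $\mathcal E$ for smooth regions. What is new is the transfer to variable and possibly degenerate speeds without loss of order, together with the converse statements. Let us also mention [1], where the regularity of the distance function around a $C^2$ obstacle is analysed. From [5] we take the basic strategy of replacing a path by one that avoids $B$ and stopping the latter at time $t$.

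Section 1 fixes the setting. The criterion is proved in Section 2 and the quantitative estimates in Section 3. We apply them to smooth regions in Section 4 and to corners and edges in Section 5.

## 1. Background

Throughout, $n\ge2$, the set $B\subset\mathbb R^n$ is compact and non-empty, and $U=\mathbb R^n\setminus B$. A *feasible shape* is a non-empty, bounded, open subset of $U$. It need not be connected. Paths are Lipschitz continuous, $|\xi|$ is the arc length of a path $\xi$, and $B_\delta(x)$ is an open ball.

### 1.1. The Two Projected Evolutions

A *speed field* is a bounded continuous function $F\colon\mathbb R^n\to\mathbb R$. We write $\Omega^+=\{F>0\}$. The travel time along a path $\xi$ in $\Omega^+$ is
$$l(\xi)=\int_0^1\frac{|\xi'(s)|}{F(\xi(s))}\,ds .$$

**Definition 1.1.** For a feasible shape $\Omega_0$ and $t>0$, we set
$$\begin{aligned}
\Omega_t&=S_t\cup\{\xi(1)\mid \xi \text{ is a path in }\Omega^+,\ \xi(0)\in\Omega_0,\ l(\xi)<t\},\\
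\Omega_t^p&=S_t\cup\{\xi(1)\mid \xi \text{ is a path in }\Omega^+\cap U,\ \xi(0)\in\Omega_0,\ l(\xi)<t\}.
\end{aligned}$$
The set $S_t$ consists of $\Omega_0\cap\{F=0\}$ and of those points in $\Omega_0\cap\{F<0\}$ whose travel time from $\mathbb R^n\setminus\Omega_0$ with the speed $-F$ exceeds $t$.

For Lipschitz speeds, the first line is the Hopf-Lax representation of the level-set evolution from [4]. For merely continuous speeds, we take it as the definition. The second line describes the speed that is set to zero on $B\cap\Omega^+$. As in the proof of Theorem 4.4 in [5], its paths avoid $B$. Since this projection leaves non-positive speeds unchanged, the same set $S_t\subset\Omega_0$ occurs in both lines. Nothing else about $S_t$ will be used.

Clearly $\Omega_t^p\subset\pi(\Omega_t)$, so that
$$\Delta(t)=\sup_{y\in\pi(\Omega_t)\setminus\Omega_t^p}\operatorname{dist}(y,\Omega_t^p),$$
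where the empty supremum is zero.

**Lemma 1.2.**

(a) *Each $y\in\pi(\Omega_t)\setminus\Omega_t^p$ is the end point of a path $\gamma$ in $\Omega^+$ with $l(\gamma)<t$ that meets $B$ and starts at some $x\in\Omega_0\cap\Omega_t^p$.*

(b) *If $\sigma$ is a path in $\Omega^+\cap U$ from $\Omega_0$ to $y$, then $\operatorname{dist}(y,\Omega_t^p)\le\max_\sigma F\cdot\max(l(\sigma)-t,0)$.*

*Proof.* Part (a) follows from the definition, since constant paths show $\Omega_0\cap\Omega^+\subset\Omega_t^p$. For (b), we may assume $l(\sigma)\ge t$. The point reached on $\sigma$ after a travel time $\tau<t$ belongs to $\Omega^p_t$, and the remaining arc has length at most $\max_\sigma F\cdot(l(\sigma)-\tau)$. Let $\tau\to t$. □

### 1.2. Distances around the Forbidden Region

For $x,y\in U$, the *inner distance* $\rho(x,y)\in[0,\infty]$ is the infimum of $|\xi|$ over all paths in $U$ from $x$ to $y$. We write $\rho(V,y)=\inf_{x\in V}\rho(x,y)$ for $V\subset U$. A constant speed $c>0$ gives
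$$\pi(\Omega_t)=\{y\in U\mid\operatorname{dist}(y,\Omega_0)<ct\},\qquad \Omega_t^p=\{y\in U\mid\rho(\Omega_0,y)<ct\}.\tag{1}$$

**Definition 1.3.** For $r>0$ and $x,y\in U$, the *detour modulus* and the *shadow depth* are
$$\begin{aligned}
\mathcal E(r)&=\sup\{\rho(a,b)-|a-b| \mid a,b\in U,\ |a-b|<r\},\\
\operatorname{sh}(x,y)&=\inf\{|z-y|\mid z\in U,\ \rho(x,z)\le|x-y|\}.
\end{aligned}$$

A small Hausdorff distance only says that the front gets close to a point, not that it soon reaches it. The next lemma closes this gap by successive approximation, as in the usual proof of the open mapping theorem.

**Lemma 1.4.** *Let $y\in U$.*

(a) *If $B_\delta(x)\subset U$ and $\rho(B_\delta(x),z)<|x-y|$, then $|z-y|\ge\operatorname{sh}(x,y)-\delta$.*

(b) *Let $r>0$ and $\epsilon\in(0,1)$. If $\operatorname{sh}(x,y)<\epsilon|x-y|$ for all $x\in U$ with $0<|x-y|\le r$, then $\rho(x,y)\le|x-y|/(1-\epsilon)$ for all these $x$.*

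*Proof.* In (a), there is a path in $U$ from $x$ to $z$ that is shorter than $|x-y|+\delta$. After removing a final piece of length at most $\delta$, its end point is admissible in the definition of $\operatorname{sh}(x,y)$.

For (b), start with $z_0=x$. As long as $z_i\neq y$, choose $z_{i+1}\in U$ with $\rho(z_i,z_{i+1})\le|z_i-y|$ and $|z_{i+1}-y|<\epsilon|z_i-y|$. Some $z_N$ lies in a ball around $y$ that is contained in $U$, so that $\rho(z_N,y)=|z_N-y|$. Thus $\rho(x,y)\le\sum_{i=0}^N\epsilon^i|x-y|$. □

We call $B$ a *Lipschitz region* if near each boundary point, in suitable Cartesian coordinates $z=(z',z_n)$, it has the form $\{z_n\le f(z')\}$ with a Lipschitz function $f$. Regions of class $C^1$ and $C^{1,\alpha}$ are defined accordingly. Within such a chart, a path in $\overline U$ between two points of $U$ can be *lifted* into $U$: translate it by $\delta e_n$ and add two vertical segments. This costs an arbitrarily small additional length $2\delta$.

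## 2. When the Projections Agree to First Order

If the initial shape touches $B$ at a point $p$, then $p$ itself acts as a source of the front. A detour between $x$ and $y$ is therefore irrelevant unless $x$ is closer to $y$ than $p$ is. To express this, we set
$$\rho(p,y)=\limsup_{U\ni x\to p}\rho(x,y)\qquad(p\in\partial B,\ y\in U).$$
Note that $|p-y|\le\rho(p,y)\le\rho(p,x)+\rho(x,y)$ for all $x\in U$.

**Definition 2.1.** A point $p\in\partial B$ is *shadow-free* if the following two conditions hold as $y\to p$ in $U$:

- **(C1)** $\rho(p,y)/|p-y|\to1$.
- **(C2)** For every $\theta\in(0,1)$, we have $\rho(x,y)/|x-y|\to1$ uniformly over all $x\in U$ with $0<|x-y|\le\theta|y-p|$.

If $\mathcal E(r)=o(r)$, then clearly every boundary point is shadow-free. We will see in Section 5 that the converse is false. Let us first show that the two conditions are sufficient.

**Lemma 2.2.** *If all points of $\partial B$ are shadow-free, then $\Delta(t)=o(t)$ for every feasible shape and every speed field.*

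*Proof.* Otherwise, there are $c>0$, $t_k\to0$ and $y_k\in\pi(\Omega_{t_k})$ with $\operatorname{dist}(y_k,\Omega^p_{t_k})\ge ct_k$. Choose $\gamma_k$ and $x_k$ by Lemma 1.2(a). These paths meet $B$ and their lengths tend to zero. Along a subsequence, they therefore shrink to a point $p\in\partial B$. With $m=F(p)$, continuity of $F$ gives
$$ct_k\le|x_k-y_k|\le|\gamma_k|\le(m+o(1))\,t_k .$$
In particular, $m>0$.

Fix $\theta\in(0,1)$. For indices with $|x_k-y_k|\le\theta|y_k-p|$, condition (C2) yields $\rho(\Omega_0,y_k)\le(1+o(1))|x_k-y_k|$. For the other indices, we use $p\in\overline{\Omega_0}$ and (C1):
$$\rho(\Omega_0,y_k)\le\rho(p,y_k)\le(1+o(1))|y_k-p|\le(\theta^{-1}+o(1))|x_k-y_k| .$$
Since $\theta$ is arbitrary, there are paths $\sigma_k$ in $U$ from $\Omega_0$ to $y_k$ with $|\sigma_k|\le(m+o(1))t_k$. They also shrink to $p$. Hence they lie in $\Omega^+$ for large $k$, and $l(\sigma_k)\le(1+o(1))t_k$. Lemma 1.2(b) now gives $\operatorname{dist}(y_k,\Omega_{t_k}^p)=o(t_k)$, a contradiction. □

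For the converse, we have to assemble bad configurations from many scales into a single initial shape, such that they do not help each other.

**Lemma 2.3.** *Assume that $\Delta(t)=o(t)$ for $F=1$ and every feasible shape. Then (C2) holds at every $p\in\partial B$.*

*Proof.* Fix $\theta,\epsilon\in(0,1)$. By Lemma 1.4(b), it suffices to show that $\operatorname{sh}(x,y)<\epsilon|x-y|$ whenever $y$ is close enough to $p$ and $0<|x-y|\le\theta|y-p|$. If this fails, there are $x_k,y_k\in U$ with
$$s_k=|y_k-p|\to0,\qquad 0<r_k=|x_k-y_k|\le\theta s_k,\qquad\operatorname{sh}(x_k,y_k)\ge\epsilon r_k .$$
We may assume that $s_k$ decreases and $s_{k+1}/s_k\to0$. Define
$$\Omega_0=\bigcup_kB_{\delta_k}(x_k),\qquad\delta_k=\min\Big(\frac{r_k}{k+1},\frac{\operatorname{dist}(x_k,B)}2\Big).$$
This shape is feasible, and $y_k\in\pi(\Omega_{r_k})$ by (1).

Let $z\in\Omega^p_{r_k}$, so that $\rho(x,z)<r_k$ for some $j$ and some $x\in B_{\delta_j}(x_j)$. If $j=k$, Lemma 1.4(a) shows $|z-y_k|\ge\epsilon r_k-\delta_k$. If $j\ne k$, we use $(1-\theta)s_j/2\le|x-p|\le3s_j$ to get, for large $k$,
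$$|x-y_k|\ge\min\Big(s_k-3s_{k+1},\ \frac{1-\theta}2s_{k-1}-s_k\Big)\ge(1-o(1))s_k .$$
Hence $|z-y_k|\ge|x-y_k|-r_k\ge(\theta^{-1}-1-o(1))r_k$ in this case. Altogether,
$$\liminf_{k\to\infty}\Delta(r_k)/r_k\ge\min(\epsilon,\theta^{-1}-1)>0,$$
which contradicts the assumption. □

**Lemma 2.4.** *Under the assumption of Lemma 2.3, also (C1) holds at every $p\in\partial B$.*

*Proof.* *Step 1.* We claim that every feasible shape $V$ with $p\in\overline V$ satisfies
$$\rho(V,y)\le(1+o(1))|y-p|\quad\text{as }y\to p\text{ in }U.\tag{2}$$
Take $\Omega_0=V$, $s=|y-p|$ and $t=s+s^2$. Then $y\in\pi(\Omega_t)$, so there is $z\in U$ with $\rho(V,z)<t$ and $|z-y|=o(s)$. By (C2), also $\rho(z,y)=o(s)$. This proves (2).

*Step 2.* Next, we show that $\rho(x,x')\to0$ as $x,x'\to p$ in $U$. Suppose that $x_i,x_i'\to p$ and $\rho(x_i,x_i')>a>0$. For $w\in U$, consider the feasible shape $V_w=\{z\in U\mid\rho(w,z)<a/4\}$.

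Assume first that $p\in\overline{V_w}$ for some $w$. For each $i$, one of $x_i$ and $x_i'$ has inner distance more than $a/2$ from $w$, and thus at least $a/4$ from $V_w$. This contradicts (2).

In the remaining case, each $V_w$ has positive distance from $p$. We can then choose inductively $u_i\to p$ in $U$ with $\rho(u_i,u_j)\ge a/4$ for $i\ne j$. The feasible shape $V=\bigcup_i\{z\mid\rho(u_{2i},z)<a/8\}$ has $p$ in its closure, while $\rho(V,u_{2i+1})\ge a/8$. This contradicts (2) as well.

*Step 3.* By Step 2, $\rho(p,x)\to0$ as $x\to p$. If (C1) fails, there is $c>0$ such that points $y$ with $\rho(p,y)>(1+c)|y-p|$ accumulate at $p$. We choose alternately such points $y_k$, with $s_k=|y_k-p|$, and points $x_k\in U$, so that
$$\rho(p,x_k)\le\frac{c\,s_k}3,\qquad s_{k+1}\le\min\Big(\frac{s_k}2,\frac{|x_k-p|}{4+2c}\Big).$$
Let $V=\bigcup_jB_{\delta_j}(x_j)$ with $\delta_j=\operatorname{dist}(x_j,B)/2\le|x_j-p|/2$. Then $V$ is feasible and $p\in\overline V$.

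Consider $x\in B_{\delta_j}(x_j)$. For $j\ge k$, we have $\rho(p,x)\le\frac32\rho(p,x_j)\le cs_k/2$, and hence $\rho(x,y_k)\ge(1+c/2)s_k$. For $j<k$, we have $|x-p|\ge|x_j-p|/2\ge(2+c)s_k$, and hence $\rho(x,y_k)\ge(1+c)s_k$. Thus $\rho(V,y_k)\ge(1+c/2)s_k$ for all $k$, contrary to (2). □

The three lemmas combine to our first main result.

**Theorem 2.5.** *For a non-empty compact set $B\subset\mathbb R^n$, the following are equivalent:*

1. *$\Delta(t)=o(t)$ as $t\to0^+$ for every feasible shape and every bounded continuous $F$.*
2. *$\Delta(t)=o(t)$ as $t\to0^+$ for every feasible shape and $F=1$.*
3. *Every point of $\partial B$ is shadow-free.*

## 3. The Size of the Shadow

We now turn to Lipschitz speeds. Estimating the travel times of a free path and of its replacement separately, as in [5], leaves an error of order $t^2$. We compare the two paths directly instead. A path can only profit from higher speeds by leaving the straight line, and it pays for this with additional length. Balancing the two effects gives an error of order $t^3$.

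**Lemma 3.1.** *Let $F$ have Lipschitz constant $L$, and let $\lambda=Lt\le1/10$. Let $\gamma$ be a path in $\Omega^+$ from $x$ to $y$ with $l(\gamma)\le t$ and $r=|x-y|>0$. Let $\sigma$ be any path from $x$ to $y$ with $|\sigma|=r+E$ and $E\le r$. Then $\sigma$ lies in $\Omega^+$, and the maximum $\overline F$ of $F$ over both paths satisfies*
$$\overline F\cdot\big(l(\sigma)-l(\gamma)\big)\le e^{22\lambda}\Big(\sqrt E+\lambda\sqrt{\overline Ft/24}\Big)^2 .$$

*Proof.* Write $a=|\gamma|$, $b=|\sigma|$ and $m=F(x)$, and let $\underline F$ be the minimum of $F$ over both paths. From $t\ge\int_0^a(m+Ls)^{-1}ds$ we obtain $La\le m(e^\lambda-1)$. Since $b\le2r\le2a$, we have $|F-m|\le\mu m$ on both paths, where $\mu=2(e^\lambda-1)\le2.2\lambda\le0.22$. Thus $\underline F>0$ and
$$\kappa=\overline F/\underline F\le\frac{1+\mu}{1-\mu}\le\exp\Big(\frac{2\mu}{1-\mu^2}\Big)\le e^{5\lambda}.\tag{3}$$
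Note that this bound does not depend on $m$.

Parametrise both paths on $[0,1]$ with $|\gamma'|=a$ and $|\sigma'|=b$. Both derivatives have mean value $v=y-x$, so that
$$P=\|\sigma'-v\|_{L^2}=\sqrt{b^2-r^2},\qquad Q=\|\gamma'-v\|_{L^2}=\sqrt{a^2-r^2}.$$
Set $D=P+Q$. The function $h=|\sigma-\gamma|$ vanishes at both ends and satisfies $\|h'\|_{L^2}\le D$. Hence
$$\int_0^1h\,ds=\int_0^1\Big(\frac12-s\Big)h'(s)\,ds\le\frac D{\sqrt{12}} .$$
Let us abbreviate
$$I=\int_0^1\frac{ds}{F(\sigma)},\qquad A=\frac I{a+b},\qquad K=\frac{aL}{\sqrt{12}\,\underline F^2}.$$
Using $b^2-a^2=P^2-Q^2=D(2P-D)$, we find
$$\begin{aligned}
l(\sigma)-l(\gamma)&=(b-a)I+a\int_0^1\Big(\frac1{F(\sigma)}-\frac1{F(\gamma)}\Big)ds\\
&\le(2AP+K)D-AD^2\ \le\ \Big(\sqrt A\,P+\frac K{2\sqrt A}\Big)^2 .
\end{aligned}\tag{4}$$
The last step maximises the quadratic polynomial in $D$.

We have $1/\overline F\le I\le1/\underline F$, $r\le a\le\overline Ft$ and $b\le a+E$. Therefore,
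$$\overline FAP^2=\overline FIE\,\frac{b+r}{a+b}\le\kappa E,\qquad
\frac{\overline FK^2}{4A}\le\frac{\overline F^2a^2L^2(a+b)}{48\,\underline F^4}\le\kappa^4\lambda^2\,\frac{2\overline Ft+E}{48}.$$
The square roots of these two bounds add up to at most
$$\kappa^2(1+\lambda)\Big(\sqrt E+\lambda\sqrt{\overline Ft/24}\Big).$$
By (3), $\kappa^2(1+\lambda)\le e^{11\lambda}$, and the claim follows from (4). □

This yields our second main result. It requires neither regularity of $B$ nor a sign condition on $F$.

**Theorem 3.2.** *Let $M>0$, and let $F\le M$ be a speed field with Lipschitz constant $L$. For every feasible shape and all $t>0$ with $Lt\le1/10$,*
$$\Delta(t)\le e^{22Lt}\Big(\sqrt{\mathcal E(Mt)}+L\sqrt{Mt^3/24}\Big)^2 .\tag{5}$$

*Proof.* We may assume that $\mathcal E(Mt)$ is finite, and fix $E_0>\mathcal E(Mt)$. Let $y\in\pi(\Omega_t)\setminus\Omega_t^p$ and choose $\gamma$ and $x$ by Lemma 1.2(a). Then $0<r=|x-y|<Mt$.

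If $r\le E_0$, then $\operatorname{dist}(y,\Omega_t^p)\le E_0$ because $x\in\Omega^p_t$. Otherwise, there is a path $\sigma$ in $U$ from $x$ to $y$ with $|\sigma|-r<E_0<r$, to which Lemma 3.1 and Lemma 1.2(b) apply. In both cases,
$$\operatorname{dist}(y,\Omega_t^p)\le e^{22Lt}\Big(\sqrt{E_0}+L\sqrt{Mt^3/24}\Big)^2 .$$
Take the supremum over $y$ and let $E_0\to\mathcal E(Mt)$. □

If $B$ has interior points, the first term in (5) is never of smaller order than the second. This is a quantitative form of the classical principle that local convexity implies convexity [9].

**Lemma 3.3.** *If $B$ has an interior point, there is $c>0$ with $\mathcal E(r)\ge cr^3$ for all small $r$.*

*Proof.* Choose $x$ and $y$ outside a ball containing $B$ such that their midpoint is interior to $B$. Then $\ell=\rho(x,y)$ is finite. A path in $U$ has to cross the bisecting hyperplane at least a fixed distance away from the midpoint, so that $\ell>|x-y|$.

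Let $r\le\ell$ with $\mathcal E(r)<\infty$, and set $N=\lceil3\ell/r\rceil\le4\ell/r$. Take a path in $U$ from $x$ to $y$ of length $\ell'<\ell+\delta$, where $0<\delta<\ell/2$. Cut it into $N$ arcs of length $h=\ell'/N<r/2$, with chord vectors $v_1,\dots,v_N$. Each subarc is minimal up to $\delta$. With $\epsilon=\mathcal E(r)+\delta$, this gives
$$h-\epsilon\le|v_i|\le h,\qquad|v_i+v_{i+1}|\ge2h-\epsilon .$$
By the parallelogram identity, $|v_{i+1}-v_i|^2\le4h^2-|v_i+v_{i+1}|^2\le4h\epsilon$. Hence
$$|x-y|=\Big|\sum_iv_i\Big|\ge N|v_1|-N^2\sqrt{h\epsilon}\ge\ell-N\epsilon-\sqrt{\ell'N^3\epsilon}.$$
For $\delta\to0$, we get $\ell-|x-y|\le N\mathcal E(r)+\sqrt{\ell N^3\mathcal E(r)}$. Thus $N^3\mathcal E(r)$ is bounded away from zero. □

To discuss sharpness, fix $M>0$ and $L\ge0$. Let $W(t)$ be the supremum of $\Delta(t)$ over all feasible shapes and all speed fields $F\le M$ with Lipschitz constant at most $L$. In this *worst case*, the data may depend on $t$. This is the natural quantity for a descent method, whose shape and speed change with every step.

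**Theorem 3.4.** *We have $W(t)=o(t)$ if and only if $\mathcal E(r)=o(r)$. In this case,*
$$W(t)\ge(1-o(1))\,\mathcal E(Mt).$$
*If $B$ has an interior point, then also $W(t)\le C\,\mathcal E(Mt)$ for small $t$, with $C$ depending only on $B$, $M$ and $L$.*

*Proof.* The "if" part and the last statement follow from Theorem 3.2 and Lemma 3.3.

Let $x,y\in U$ with $0<|x-y|\le Mt$. For the constant speed $F=|x-y|/t$ and $\Omega_0=B_\delta(x)\subset U$, we have $y\in\pi(\Omega_t)$. By (1) and Lemma 1.4(a), $\Delta(t)\ge\operatorname{sh}(x,y)-\delta$. Consequently,
$$\operatorname{sh}(x,y)\le W(t).\tag{6}$$
If $W(t)=o(t)$, we use (6) with $t=|x-y|/M$, and Lemma 1.4(b) gives $\mathcal E(r)=o(r)$.

Furthermore, for each $w>W(t)$, (6) provides $z\in U$ with $\rho(x,z)\le|x-y|$ and $|z-y|<w$. The triangle inequality for $\rho$ then shows $\mathcal E(Mt)\le w+\mathcal E(w)$. Since $\mathcal E(w)=o(w)$ and $W(t)\to0$, the lower bound follows for $w\to W(t)$. □

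Lemma 3.1 also controls how the error accumulates over many steps with a fixed speed. Define $\Omega^{(0)}=\Omega_0$ and $\Omega^{(j+1)}=\pi\big((\Omega^{(j)})_h\big)$. The chaining argument below is familiar from graph approximations of inner distances; see [2] and, for Lipschitz weights, [8].

**Corollary 3.5.** *Let $0\le F\le M$ have Lipschitz constant $L$. Assume $Lh\le1/10$ and $\eta=\sup_{0<r\le Mh}\mathcal E(r)/r<1$. With $T=kh$ and $q=e^{22Lh}(\sqrt\eta+Lh/\sqrt{24})^2$, we have*
$$\Omega_T^p\subset\Omega^{(k)}\subset\Omega^p_{(1+q)T}\qquad\text{and}\qquad d_H\big(\Omega_T^p,\Omega^{(k)}\big)\le MTq .$$

*Proof.* All sets agree on $\{F=0\}$. The first inclusion follows by cutting a path into $k$ pieces of equal travel time.

Conversely, a point of $\Omega^{(k)}\cap\Omega^+$ is joined to $\Omega_0$ by $k$ consecutive paths $\gamma$ with $l(\gamma)<h$ and end points in $U$. Closed ones can be dropped. Consider one whose end points are at distance $r\in(0,Mh)$. For any $\eta'\in(\eta,1)$, they are joined by a path $\sigma$ in $U$ with $E\le\eta'r\le\eta'\overline Fh$, in the notation of Lemma 3.1. If $\eta'$ is close enough to $\eta$, the lemma gives $l(\sigma)<(1+q)h$. Concatenation proves the second inclusion, and Lemma 1.2(b) gives the distance bound. □

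## 4. Smooth Forbidden Regions

For smooth regions, it only remains to estimate the detour modulus. Recall that a closed set has *reach* at least $R$ if each point at distance less than $R$ from it has a unique nearest point in it. By Theorem 1 in [3], the inner distance in such a set between points $x$ and $y$ with $|x-y|<2R$ is at most $2R\arcsin(|x-y|/(2R))$.

**Corollary 4.1.**

(a) *If $B$ is a $C^1$ region, then $\Delta(t)=o(t)$ for every feasible shape and every bounded continuous $F$. Moreover, $W(t)=o(t)$.*

(b) *If $B$ is a $C^{1,\alpha}$ region with $0<\alpha\le1$, then $W(t)=O(t^{1+2\alpha})$. For each $\alpha$, there is such a region with $W(t)\ge ct^{1+2\alpha}$ for some $c>0$ and all small $t$.*

(c) *If $B$ is a Lipschitz region and $\overline U$ has reach at least $R$, then*
$$W(t)\le(1+o(1))\,\frac M{24}\Big(\frac MR+L\Big)^2t^3 .$$

*Proof.* Let $x,y\in U$ with $|x-y|<r$. Only segments $[x,y]$ that meet $B$ contribute to $\mathcal E(r)$. For small $r$, all constructions thus take place in one of finitely many charts.

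In (a) and (b), let $w$ be a common modulus of continuity of the gradients $\nabla f$. Let $a$ and $b$ be the first and last point of $B$ on the segment. Replace $[a,b]$ by the path $\zeta$ on the graph of $f$ above $a'+s(b'-a')$, $s\in[0,1]$. Its derivative has mean value $b-a$ and deviates from it by at most $w(r)|b-a|$. Hence $|\zeta|^2\le(1+w(r)^2)|b-a|^2$. After lifting, we obtain
$$\mathcal E(r)\le r\,w(r)^2/2 .$$
Theorems 2.5 and 3.2 now give (a) and the upper bound in (b).

For the lower bound, take a region with $f(z')=-|z_1|^{1+\alpha}$ in one chart, and the two points $(\pm s,0,\dots,0,-s^{1+\alpha}/2)\in U$ with $s=r/3$. A short path in $U$ between them crosses $\{z_1=0\}$ at positive height. Thus
$$\mathcal E(r)\ge2\sqrt{s^2+s^{2+2\alpha}/4}-2s\ge c\,r^{1+2\alpha},$$
and Theorem 3.4 applies.

In (c), the quoted result and lifting give $\mathcal E(r)\le2R\arcsin(r/(2R))-r=(1+o(1))\,r^3/(24R^2)$. Insert this into (5). □

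Part (a) contains the conjecture of [5]. Part (c) shows that the curvature of $B$ and the slope of $F$ add up. The next result confirms that this really happens, so that the constant $1/24$ in (5) cannot be lowered.

**Proposition 4.2.** *If $B$ is a closed ball of radius $R$, then*
$$\lim_{t\to0^+}\frac{W(t)}{t^3}=\frac M{24}\Big(\frac MR+L\Big)^2 .$$

*Proof.* By Corollary 4.1(c), only the lower bound is needed. Centre $B$ at the origin and set
$$m=M(1-Lt),\qquad k=\frac1R+\frac Lm,\qquad S=mt+\frac{k^2(mt)^3}{24}-t^4 .$$
Let $F(z)$ be $m+L(R-|z|)$, truncated to $[0,M]$. Let $\Omega_0$ be the open ball of radius $t^4$ that touches $B$ from outside at $x=Re_1$. With $u(s)=ks(S-s)/2$, consider
$$\gamma(s)=(R-u(s))\big(\cos(s/R)\,e_1+\sin(s/R)\,e_2\big),\qquad s\in[0,S].$$
We have $u=O(t^2)$ and $u'=O(t)$, so the truncation has no effect on $\gamma$ for small $t$. Therefore,
$$\begin{aligned}
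l(\gamma)&=\int_0^S\frac{\sqrt{(1-u/R)^2+u'^2}}{m+Lu}\,ds=\frac1m\int_0^S\Big(1-ku+\frac{u'^2}2\Big)ds+O(t^5)\\
&=\frac1m\Big(S-\frac{k^2S^3}{24}\Big)+O(t^5)=t-\frac{t^4}m+O(t^5)<t .
\end{aligned}$$
Prolonging $\gamma$ slightly at both ends, we see that $y=\gamma(S)$ lies in the closure of $\pi(\Omega_t)$.

On the other hand, $F\le m$ on $U$. Each $z\in\Omega^p_t$ is thus joined to $x$ by a path in $\overline U$ of length at most $mt+2t^4$. The angle between $x$ and $z$ is then at most $(mt+2t^4)/R$, and the angle between $y$ and $z$ is at least $\psi=(S-mt-2t^4)/R$. Since $|z|\ge|y|=R$, we conclude
$$\Delta(t)\ge2R\sin(\psi/2)=(1+o(1))\,\frac{k^2m^3t^3}{24}.$$
This proves the claim, as $k^2m^3\to M(M/R+L)^2$. □

## 5. Corners and Edges

Finally, let us evaluate the criterion of Theorem 2.5 for non-smooth regions. We say that a planar Lipschitz region has *one-sided tangents* if each boundary point $p$ has a chart in which $f'$, defined almost everywhere, has one-sided limits at $p$. The two tangents enclose an interior angle $\omega(p)\in(0,2\pi)$ of $B$. Simple polygons and convex bodies (compact convex sets with interior points) belong to this class.

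**Theorem 5.1.** *Let $B\subset\mathbb R^2$ be a Lipschitz region with one-sided tangents. Then $\Delta(t)=o(t)$ for every feasible shape and every speed field if and only if $\omega(p)\ge\pi/2$ for all $p\in\partial B$.*

*Proof.* We show that $p$ is shadow-free exactly if $\omega=\omega(p)\ge\pi/2$. Let $p=0$, and let $g$ be the piecewise linear function given by the two tangents. The map
$$z\mapsto\big(z_1,\ z_2-f(z_1)+g(z_1)\big)$$
fixes $p$ and locally takes $B$ to a closed sector of angle $\omega$. Its Lipschitz constant and that of its inverse tend to one on shrinking neighbourhoods of $p$. Both maps therefore preserve (C1) and (C2), and it suffices to check these conditions for the sector.

Lifting the broken line through the vertex gives $\rho(x,y)\le|x|+|y|$. Thus (C1) always holds.

If $\omega\ge\pi$, then $U$ is convex and (C2) is clear. Let $\pi/2\le\omega<\pi$. If the segment between $x,y\in U$ meets the sector, the angle between $x$ and $y$ is at least $\omega$, and hence $|x-y|\ge|y|$. So all pairs in (C2) satisfy $\rho(x,y)=|x-y|$.

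Now let $\omega<\pi/2$ and fix $\theta\in(\sin\omega,1)$. Choose $y\in U$ close to a non-zero point of one edge, and $x\in U$ close to the orthogonal projection of this point onto the other edge. Then $|x-y|\le\theta|y|$. Every path in $U$ from $x$ to $y$ meets the ray opposite to the bisector of the sector, and this ray has distance $|y|$ from $y$. Thus $\rho(x,y)\ge|x-y|/\theta$. Scaling the pair towards the vertex violates (C2). □

A square is thus harmless for all fixed data, while no triangle is. Scaling at a corner of the square shows $\mathcal E(r)\ge cr$ for small $r$, so that $W(t)\ne o(t)$ by Theorem 3.4. For Lipschitz regions, such a difference between fixed and worst-case data occurs only in the plane.

**Theorem 5.2.** *Let $n\ge3$ and let $B$ be a Lipschitz region. Then $\Delta(t)=o(t)$ for every feasible shape and every speed field if and only if $\mathcal E(r)=o(r)$. If $B$ is a convex body, this is the case if and only if $\partial B$ is of class $C^1$.*

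*Proof.* Both "if" parts follow from Theorem 2.5 and Corollary 4.1. For the converse, we know that (C2) holds at every $p\in\partial B$. Take a chart with $p=0$ and any sequence $r_k\to0^+$. By the Arzelà-Ascoli theorem, a subsequence of $f_k(z')=f(r_kz')/r_k$ converges locally uniformly to a Lipschitz function $g$ on $\mathbb R^{n-1}$. We claim that every such limit is convex.

Fix $z'\ne0$. For $a'\ne b'$ close enough to $z'$, the points $a=(a',g(a'))$ and $b=(b',g(b'))$ satisfy $|a-b|<|b|/2$. Apply (C2) to the points $r_k(a',f_k(a')+1/k)$ and $r_k(b',f_k(b')+1/k)$ of $U$. After rescaling, we obtain paths above the graph of $f_k$ whose end points tend to $a$ and $b$, and whose lengths tend to $|a-b|$. They converge to the segment $[a,b]$, which therefore lies in the epigraph of $g$. Thus $g$ is convex near every $z'\ne0$, and hence along every line that misses the origin. Since $n-1\ge2$, all other lines are limits of such lines. This proves the claim.

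Suppose now that $\mathcal E(r)\ne o(r)$. Then there are $c>0$ and $x_k,y_k\in U$ with $0<r_k=|x_k-y_k|\to0$ and $\rho(x_k,y_k)\ge(1+c)r_k$. The segments $[x_k,y_k]$ meet $B$, so we may assume $y_k\to p\in\partial B$. By (C2), $|y_k-p|\le2r_k$ for large $k$.

Form $f_k\to g$ with this $p$ and these $r_k$. The points $x_k/r_k$ and $y_k/r_k$ have norm at most three and lie strictly above the graph of $f_k$. Let $\epsilon_k=\max_{|z'|\le3}|f_k(z')-g(z')|$. Since $g$ is convex, the segment between these points lies strictly above the graph of $f_k$ after a translation by $2\epsilon_ke_n$. Hence $\rho(x_k,y_k)\le(1+4\epsilon_k)r_k$, a contradiction.

If $B$ is convex, then $f$ is concave and $g$ is its directional derivative at $p$. Being both concave and convex, $g$ is linear. Thus $f$ is differentiable at every point, and a differentiable concave function is of class $C^1$. □
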